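# Measure Noisily, Act Safely: Optimal Safe Convex Optimization via Multi-Scale Double Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe optimization, the constraints are unknown and can be measured only at the points that the learner tries, yet every such point must be feasible. We study convex constraints under noisy first-order measurements and obtain two dimension-free rates. **First**, for a fixed objective, the optimal error after $T$ measurements is $\Theta(1/\sqrt T)$, with tight dependence on the number of constraints, the confidence and the initial safety margin. This improves the known sample complexities $\tilde O(\epsilon^{-6})$ and, for a single constraint, $\tilde O(\epsilon^{-4})$ to $O(\epsilon^{-2})$, and it needs no smoothness. **Second**, for adversarial losses, we give a safe algorithm with regret $\tilde O(T^{5/8})$ and polylogarithmic dependence on the number of constraints. We prove that the exponent $5/8$ is optimal once there are $T^{1/4}$ constraints. Both algorithms track the constraint values with a double momentum mechanism, which the second runs on many time scales at once.

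## 1 Introduction

When a method tunes a physical system, each query is an experiment, and an infeasible query may cause damage. A feasible output is then not enough, and neither is feasibility on average. *Safe* optimization requires that, with high probability, all queries satisfy constraints that are not known in advance.

Noise makes this difficult. An $\epsilon$-optimal point typically lies within $O(\epsilon)$ of the boundary, and verifying its feasibility from fresh measurements takes about $\epsilon^{-2}$ samples. An optimal unconstrained method uses that many samples over its whole run. Repeating the verification at every step is therefore very costly.

**Focusing on Noisy First-Order Measurements:** We consider $m$ convex constraints whose values and subgradients are observed with unbiased noise. To our knowledge, the optimal rate of safe learning in this model has remained open, both for a fixed objective and for adversarial losses.

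**Contributions.** We build on an idea of Dahan and Levy (2025). If the queries are running averages, they move so slowly that old measurements can be corrected and reused. A single sample per round then gives an estimate at the *current* point whose error shrinks over time. They apply this to gradients, to make SGD insensitive to its learning rate. We apply it to constraint values, to avoid repeated verification. Below, $\gamma$ is the margin of a known safe point and $\delta$ is the allowed probability of any violation.

- **For a fixed objective:** Safe-$\mu^2$ has error $O\big(\sqrt{\log(m/\delta)}/(\gamma\sqrt T)\big)$. A matching lower bound holds even for methods that may query infeasible points and need only a feasible output. Safe queries thus cost at most a constant factor.
- **For adversarial losses:** Ladder-$\mu^2$ has regret $T^{5/8}\,\mathrm{poly}(\log(mT/\delta)/\gamma)$, and every safe method has regret $\Omega(\min\{\sqrt{mT},T^{5/8}\})$. So for $T^{1/4}\le m\le \mathrm{poly}(T)$ and small constant $\gamma,\delta$, the dimension-free minimax regret is $\tilde\Theta(T^{5/8})$. For fewer constraints our two bounds leave a gap.

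On the technical side, one running average is too slow to follow adversarial losses. We keep a ladder of averages, estimate the differences between adjacent rungs, and pull the iterate toward all of them. The pull creates a negative term in the regret, which pays for both the safety margins and the exploration.

**Related Work:** For a fixed smooth convex problem, the log-barrier method of Usmanova et al. (2024) uses $\tilde O(\epsilon^{-6})$ safe first-order measurements. For a single smooth constraint, Usmanova and Levy (2025) obtain $\tilde O(\epsilon^{-4})$, and $\tilde O(\epsilon^{-2})$ when the objective is strongly convex.

For adversarial losses, Mahdavi et al. (2012) and Yu et al. (2017) control the cumulative violation, which allows infeasible rounds. For *linear* constraints with noisy values, safety in every round is achieved with regret $\tilde O(T^{2/3})$ by Chaudhary and Kalathil (2022) and $\tilde O(\sqrt T)$ by Hutchinson et al. (2025). These bounds use no constraint gradients and depend on the dimension. Closest to our online result, Hutchinson and Alizadeh (2025) obtain safe $O(\sqrt T)$ regret for a general convex constraint from *exact* values and subgradients. Taking a maximum extends this to any number of constraints. Our lower bound shows that no such guarantee survives noise.

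Several of our ingredients are known. Querying at averages goes back to Nesterov and Shikhman (2015) and Cutkosky (2019), and corrected momentum to Cutkosky and Orabona (2019). Gradient-corrected value estimates appear in compositional optimization (Ruszczyński, 2021). Random points on segments are used by Zhang et al. (2020), and multi-scale differences by Asi et al. (2021). We also use the saddle-point updates of Nemirovski et al. (2009) and the drift argument of Hajek (1982).

## 2 Setting

Let $\mathcal K\subset\mathbb R^d$ be a known compact convex set, and let $h_1,\dots,h_m:\mathbb R^d\to\mathbb R$ be unknown convex functions. Write $h=\max_i h_i$ and $\mathcal F=\{x\in\mathcal K:h(x)\le0\}$. Convex losses $f_1,\dots,f_T$ are fixed in advance.

In round $t$ the learner plays one point $y_t\in\mathcal K$ and observes $g_t$ and $\{\hat h_{i,t},g_{i,t}\}_{i\in[m]}$. Given $y_t$ and the past, their means are $\nabla f_t(y_t)$, $h_i(y_t)$ and $\nabla h_i(y_t)$, where $\nabla$ denotes a fixed measurable choice of subgradient.

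A method is **$\delta$-safe** if, on every instance, all of $y_1,\dots,y_T$ lie in $\mathcal F$ with probability at least $1-\delta$. Its regret is
$$\mathrm{Reg}_T=\mathbf E\sum_{t=1}^Tf_t(y_t)-\min_{u\in\mathcal F}\sum_{t=1}^Tf_t(u).$$

**Assumptions.** After rescaling, we assume the following.

**Bounded Diameter:** $\|x-y\|\le1$ for all $x,y\in\mathcal K$.

**Bounded Measurements:** $\|g_t\|,\|g_{i,t}\|,|\hat h_{i,t}|\le1$. In particular, all the functions are $1$-Lipschitz on $\mathcal K$.

**Safe Start:** The learner knows $x_0\in\mathcal K$ and $\gamma\in(0,1]$ with $h(x_0)\le-\gamma$.

For $0\le\xi<\gamma$, let $S(\xi)=\{x\in\mathcal K:h(x)\le-\xi\}$. If $x\in\mathcal K$ has $a=h(x)+\xi>0$, then by convexity, moving a fraction $a/(a+\gamma-\xi)$ of the way to $x_0$ reaches $S(\xi)$. Hence
$$\mathrm{dist}(x,S(\xi))\le[h(x)+\xi]_+/(\gamma-\xi).\tag{1}$$

**Notation:** Norms are Euclidean, $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $\mathbf E_t$ conditions on everything before round $t$. We use two standard inequalities.

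*Azuma–Hoeffding.* If $Y_s$ is adapted and $|Y_s|\le b$, then with probability at least $1-e^{-L}$, we have $\sum_{s\le t}(Y_s-\mathbf E_sY_s)\le b\sqrt{2TL}$ for all $t\le T$.

*Freedman* (in the form of Beygelzimer et al., 2011). If $M_s$ are martingale differences with $|M_s|\le b$ and $t$ is fixed, then with probability at least $1-2e^{-L}$,
$$\Big|\sum_{s\le t}M_s\Big|\le\frac1b\sum_{s\le t}\mathbf E_sM_s^2+bL.\tag{2}$$

## 3 Momentum Mechanisms

### 3.1 Mechanism I: Averaging the Queries

Given $w_t\in\mathcal K$ and $A_0>0$, set $A_t=A_0+t$ and $x_t=(A_{t-1}x_{t-1}+w_t)/A_t$. Then $A_{t-1}(x_t-x_{t-1})=w_t-x_t$. So every convex $\Phi$ satisfies
$$A_t\Phi(x_t)-A_{t-1}\Phi(x_{t-1})\le\Phi(x_t)+\nabla\Phi(x_t)\cdot(w_t-x_t).\tag{3}$$
This inequality underlies the anytime conversion of Cutkosky (2019). We use the fact that it holds for the objective and for all the constraints along the same sequence.

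### 3.2 Mechanism II: Corrected Averaging of Values

To estimate $h_i(x_t)$, we transport the previous estimate to the new point and mix in a fresh value:
$$d_{i,t}=\frac1{A_t}\hat h_{i,t}+\Big(1-\frac1{A_t}\Big)\big(d_{i,t-1}+g_{i,t}\cdot(x_t-x_{t-1})\big).\tag{4}$$
Under Mechanism I this reads
$$A_td_{i,t}=A_{t-1}d_{i,t-1}+c_{i,t},\qquad c_{i,t}:=\hat h_{i,t}+g_{i,t}\cdot(w_t-x_t)\in[-2,2].$$
As in Dahan and Levy (2025), the slow movement cancels the growing weight. The increments are bounded however $w_t$ is chosen, so the noise in $d_{i,t}$ is of order $1/\sqrt t$. By (3), its drift errs on the pessimistic side.

## 4 Our Approach: Safe Double Momentum

In this section $f_t\equiv f$. Alg. 1 gives $x_0$ a large initial weight and uses the estimates (4) to decide how much attention each constraint receives. It includes a dummy constraint $h_0\equiv0$ whose measurements are zero.

> **Algorithm 1: Safe-$\mu^2$**
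>
> **Input:** $T,\gamma,\delta,x_0$. Set $L=\log\frac{m+2}\delta$, $B=13\sqrt{TL}$, $A_0=2B/\gamma$, $\eta=\frac2{3\sqrt T}$, $\nu=\sqrt{L/(2T)}$.
>
> **Initialize:** $w_1=x_0$, and $d_{i,0}=0$ for $i=0,\dots,m$.
>
> **For** $t=1,\dots,T$:
> 1. **Query:** play $x_t=(A_{t-1}x_{t-1}+w_t)/A_t$.
> 2. **Weights:** let $\pi_t$ be the distribution on $\{0,\dots,m\}$ with $\pi_{i,t}\propto\exp(\nu A_{t-1}d_{i,t-1})$.
> 3. **Iterate:** set $v_t=\frac\gamma2g_t+\sum_i\pi_{i,t}g_{i,t}$ and $w_{t+1}=\Pi_{\mathcal K}(w_t-\eta v_t)$.
> 4. **Momentum:** update each $d_{i,t}$ by (4).

**Theorem 4.1 (Safe-$\mu^2$ Guarantees).** *With probability at least $1-\delta$, for all $t\le T$,*
$$x_t\in\mathcal F\qquad\text{and}\qquad f(x_t)-\min_{\mathcal F}f\le\frac{52\sqrt{TL}}{\gamma t}.$$

**Theorem 4.2 (Lower Bound).** *Let $\gamma\le1/4$ and $\delta\le1/16$. Suppose that a method makes $T$ arbitrary queries and, on every instance, outputs a feasible point with probability at least $1-\delta$. Then on some instance, with probability at least $1/2$, its error is*
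$$\Omega\Big(\min\Big\{1,\frac{\sqrt{\log(m/\delta)}}{\gamma\sqrt T}\Big\}\Big).$$

**Optimality of Safe-$\mu^2$.** At $t=T$ the two bounds agree up to a universal constant, since the error never exceeds $1$. The hard instance (App. A) has linear constraints and a smooth, strongly convex objective, so these assumptions cannot improve the rate. Summing Thm. 4.1 over $t$ also gives regret $\tilde O(\sqrt T/\gamma)$ with high probability.

### 4.1 Extensions

**Sub-Gaussian Noise.** Suppose that the true values and subgradients are bounded by $1$, and that each noise term $\zeta$ satisfies $\mathbf E\exp(\|\zeta\|^2/\sigma^2)\le2$ conditionally. Put $b=\sigma\sqrt{\log(2/\alpha)}$. Enlarge the event $\{\|\zeta\|>b\}$ to have probability exactly $\alpha$, and on it replace $\zeta$ by its conditional mean. The new noise is unbiased, and by Jensen's inequality it is bounded by $b$. For $\alpha=\delta/((2m+1)T^2)$, the two runs coincide except with probability $\delta/T$. After rescaling by $1+b$, both of our algorithms therefore extend to this noise with extra logarithmic factors.

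### 4.2 Proof of Thm. 4.1

Let $u$ minimize $f$ on $\mathcal F$. Put $\varphi=\frac\gamma2(f-f(u))$ and $b_s=\varphi(x_s)+\frac\gamma2g_s\cdot(w_s-x_s)$. Then $|\varphi|\le\gamma/2$ on $\mathcal K$, and $|b_s|\le1$.

**Part 1: Momentum Guarantees.** Sum (3) for $\Phi=\varphi+h_i$. The right side of (3) is $\mathbf E_s[b_s+c_{i,s}]$. By Azuma–Hoeffding, for each $i\in\{0,\dots,m\}$, with probability at least $1-e^{-L}$ and for all $t$,
$$A_t(\varphi+h_i)(x_t)-A_0(\varphi+h_i)(x_0)\le\sum_{s\le t}(b_s+c_{i,s})+3\sqrt{2TL}.$$

**Part 2: Regret Bounds.** The $\pi_s$ are exponential weights for the gains $c_{i,s}\in[-2,2]$, and $w_s$ follows projected online gradient descent with $\|v_s\|\le3/2$. Their standard bounds give
$$\sum_{s\le t}(c_{i,s}-\pi_s\cdot c_s)\le\frac{\log(m+1)}\nu+2\nu T\le2\sqrt{2TL},$$
$$\sum_{s\le t}v_s\cdot(w_s-u)\le\frac1{2\eta}+\frac{9\eta T}8=\frac32\sqrt T.$$
Moreover $b_s+\pi_s\cdot c_s=v_s\cdot(w_s-u)+Y_s$, where
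$$Y_s=\varphi(x_s)+\tfrac\gamma2g_s\cdot(u-x_s)+\sum_i\pi_{i,s}\big(\hat h_{i,s}+g_{i,s}\cdot(u-x_s)\big).$$
We have $|Y_s|\le3$, and convexity gives $\mathbf E_sY_s\le\varphi(u)+\sum_i\pi_{i,s}h_i(u)\le0$. So with probability at least $1-e^{-L}$, we have $\sum_{s\le t}Y_s\le3\sqrt{2TL}$ for all $t$.

**Part 3: Combining Guarantees.** Take a union bound over the $m+2$ events, and use $8\sqrt2+3/2<13$. With probability at least $1-\delta$,
$$A_t(\varphi+h_i)(x_t)\le A_0(\varphi+h_i)(x_0)+B\qquad\text{for all }i,t.\tag{5}$$
For $i\ge1$ the right side is at most $-A_0\gamma/2+B=0$, so $\varphi(x_t)+h(x_t)\le0$. On the other hand, (1) with $\xi=0$ gives $\varphi(x_t)\ge-[h(x_t)]_+/2$. Together these force $h(x_t)\le0$. For $i=0$, (5) gives $A_t\varphi(x_t)\le2B$, which implies the error bound. ∎

## 5 Online Version: Ladder-$\mu^2$

A changing loss may force the learner to move a constant distance quickly, which a long average cannot do. We therefore let the iterate $x_t$ move quickly and connect it to a slow average through intermediate ones.

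**The Ladder.** For $j=0,\dots,J$, let $\beta_j=2^{-j}$ and
$$a^j_{t+1}=(1-\beta_j)a^j_t+\beta_jx_t,\qquad s^j_t:=\beta_j\|x_t-a^j_t\|=\|a^j_{t+1}-a^j_t\|.\tag{6}$$
With the convention $h_i(a^{J+1}_t):=0$, the differences $D^j_{i,t}=h_i(a^j_t)-h_i(a^{j+1}_t)$ sum to $h_i(a^0_t)$, and $a_t^0$ is the previous iterate. A difference can be measured from gradients, with noise proportional to the distances involved. Short averages therefore suffice on the fast rungs.

**Parameters.** From here on we set
$$L=\log\frac{9mT^3}\delta,\qquad\ell=\frac{100L}\gamma,\qquad\Lambda=\frac{20}\gamma,\qquad J=\lceil\tfrac34\log_2T\rceil,$$
$$\eta=\ell^{-4}T^{-5/8},\qquad\Delta=T^{-3/8},\qquad p=T^{-1/4},\qquad q=1-2(J+1)p.$$
We assume $T\ge\ell^{16}$. Otherwise, always playing $x_0$ is safe and has regret at most $T\le\ell^6T^{5/8}$. Note that $J+1\le L$, $q\ge1/2$ and $T^{3/4}\le1/\beta_J\le2T^{3/4}$.

**Probes.** Each round takes exactly one of the following actions.

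- With probability $q$, play $x_t$ (a *regular* round) and set $P^{J+1}_{i,t}=-\hat h_{i,t}/q$.
- For each $j\le J$, with probability $p$, play a uniform point of $[x_t,a^j_t]$ and set $P^j_{i,t}=g_{i,t}\cdot(a^j_t-x_t)/p$.
- For each $j\le J$, with probability $p$, play a uniform point of $[a^j_t,a^j_{t+1}]$ and set $Q^j_{i,t}=g_{i,t}\cdot(a^j_{t+1}-a^j_t)/p$.

All other $P^j_{i,t},Q^j_{i,t}$ with $j\le J+1$ are zero. Probes count toward the regret like any other play.

**Momentum Computation.** Each rung runs its own corrected average:
$$d^j_{i,t+1}=(1-\beta_j)d^j_{i,t}+X^j_{i,t},\qquad X^j_{i,t}=\beta_j(P^j_{i,t}-P^{j+1}_{i,t})+Q^j_{i,t}-Q^{j+1}_{i,t}.\tag{7}$$
The $P$ terms are the fresh measurement, and the $Q$ terms correct for movement. With $s^{J+1}_t:=0$, each rung also keeps a confidence radius:
$$e^j_{t+1}=(1-\beta_j)e^j_t+\frac{V^j_t}\Delta,\qquad V^j_t=\frac5p\big((s^j_t)^2+(s^{j+1}_t)^2\big)+2\beta_J^2\,\mathbf 1_{\{j=J\}}.\tag{8}$$
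The overall estimate, radius and safety margin are
$$H_{i,t}=\sum_{j=0}^Jd^j_{i,t},\qquad e_t=\min\Big\{\frac{\gamma^2}{32},\ (L^2+1)\Delta+\sum_{j=0}^Je^j_t\Big\},\qquad\xi_t=\frac{16e_t}\gamma.\tag{9}$$
Thus $e_t\ge\Delta$ and $\xi_t\le\gamma/2$.

> **Algorithm 2: Ladder-$\mu^2$**
>
> **Initialize:** Play $x_0$ for $T_0=\lceil T^{5/8}\rceil$ rounds, and let $d^J_{i,1}$ be the average observed value of $h_i$. Set $e^J_1=T^{-1/4}$, and $d^j_{i,1}=e^j_1=0$ for $j<J$. Set $x_1=a^j_1=x_0$ for all $j$. Renumber the remaining rounds from $1$.
>
> **For** $t=1,\dots,T-T_0$:
> 1. **Select:** pick $i_t\in\arg\max_iH_{i,t}$. Set $\chi_t=1$ if $H_{i_t,t}+e_t>-\xi_t$, and $\chi_t=0$ otherwise.
> 2. **Play:** compute (6) and take one random action as above. Set $v_t=(g_t+\Lambda\chi_tg_{i_t,t})/q$ in a regular round, and $v_t=0$ otherwise.
> 3. **Iterate:** set $x_{t+1}=\Pi_{\mathcal K}\big(x_t-\eta v_t-\ell^{-2}\sum_j\beta_j(x_t-a^j_t)\big)$.
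> 4. **Momentum:** apply (7) and (8).

The last term in step 3 pulls the iterate toward the ladder. Its effect is measured by the *energy*
$$\mathcal E=\sum_t\mathcal E_t,\qquad\mathcal E_t=\sum_{j=0}^J\beta_j\|x_t-a^j_t\|^2.$$
We first state the accuracy of the estimates, and then the resulting guarantees. The proofs are in Apps. B–D.

**Theorem 5.1.** *With probability at least $1-2\delta/(3T)$, we have $|H_{i,t}-h_i(x_t)|\le e_t$ for all $i,t$. Moreover, on every run,*
$$\sum_te_t\le(L^2+5)T^{5/8}+10\,T^{5/8}\mathcal E.$$

**Theorem 5.2 (Ladder-$\mu^2$ Guarantees).** *Alg. 2 is $\delta$-safe, and $\mathrm{Reg}_T\le2\ell^4T^{5/8}$.*

**Theorem 5.3 (Lower Bound).** *Let $\gamma=1/4$ and $\delta\le1/16$. For all $m,T$ there is a domain of dimension $\mathrm{poly}(T)$ on which every $\delta$-safe method has*
$$\mathrm{Reg}_T=\Omega\big(\min\{\sqrt{mT},\,T^{5/8}\}\big)$$
*on some instance. This holds even if the losses are linear and each $f_t$ is revealed just before $y_t$ is chosen.*

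**Origin of the Exponent.** The following is only intuition. A rung with window $W=1/\beta_j$ at distance $r$ costs about $pr$ per round for probing and $r/\sqrt{pW}$ for its margin. At the best $p$ this is $rW^{-1/3}$. The pull refunds $r^2/(\eta W)$, leaving at most about $\eta W^{1/3}$. Value noise on the slowest rung costs another $W^{-1/2}$. The total is
$$\frac1\eta+T\eta W^{1/3}+\frac T{\sqrt W},$$
which is of order $T^{5/8}$ at $W=T^{3/4}$ and $\eta=T^{-5/8}$.

## 6 Conclusion

Corrected averages along slowly moving points let a learner reuse its past evidence of safety. For a fixed objective, this makes safe queries essentially free. For adversarial losses and many constraints, the optimal regret exponent is $5/8$. We have not determined the exponent for a constant number of constraints, where it lies in $[1/2,5/8]$, and we have not optimized the powers of $\ell$ in Thm. 5.2.

## A Proof of Thm. 4.2

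Let $\mathcal K=[0,1]$, $x_0=0$ and $f(x)=(x-2)^2/4$. Fix $0<\tau\le\gamma$. Instance $\theta\in\{0,\dots,m\}$ has
$$h_i(x)=2\gamma(x-1)+\tau\mathbf 1_{\{i=\theta\}},\qquad i\in[m].$$
Gradients are exact. Values are $2\gamma(x-1)+\zeta_{i,t}/2$, where the $\zeta_{i,t}$ are independent signs with mean $2\tau\mathbf 1_{\{i=\theta\}}$. All our assumptions hold.

Let $\mathbf P_\theta$ be the law of the run, and let $E$ be the event that the output exceeds $1-\tau/(2\gamma)$. For $\theta\ge1$ such an output is infeasible, so $\mathbf P_\theta(E)\le\delta$. Either of two conditions now gives $\mathbf P_0(E)\le1/2$.

**(i)** Suppose $4\tau^2T\le\log(1+m/4)$. The $\chi^2$ divergence of $\frac1m\sum_{\theta\ge1}\mathbf P_\theta$ from $\mathbf P_0$ is $((1+4\tau^2)^T-1)/m\le1/4$. Their total variation distance is then at most $1/4$, so $\mathbf P_0(E)\le\delta+1/4$.

**(ii)** Suppose $16\tau^2T\le\log(1/\delta)$. By Cauchy–Schwarz,
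$$\mathbf P_0(E)^2\le\mathbf P_1(E)(1-4\tau^2)^{-T}\le\delta e^{8\tau^2T}\le\sqrt\delta\le1/4.$$

We may therefore take $\tau=\min\{\gamma,c\sqrt{\log(m/\delta)/T}\}$ for a universal $c>0$. In instance $0$ the optimum is $x=1$, and $f'\le-1/2$ on $\mathcal K$. Outside $E$, the error is thus at least $\tau/(4\gamma)$. ∎

## B Proof of Thm. 5.1

**Lemma B.1.** *On every run, for all $j,t$:*

1. *$s^j_t\le\eta\ell$, the pull term in step 3 has norm at most $\eta$, and the whole step before projection has norm at most $\eta\ell$.*
2. *$V^j_t\le11\ell^{-6}/T$.*
3. *$(2/\gamma+1/2)\,|\xi_{t+1}-\xi_t|\le\eta$.*

*Proof.* (1) We have $\|v_t\|\le42/\gamma\le\ell/2$ and $s^j_1=0$. If all $s^j_t\le\eta\ell$, the pull has norm at most $(J+1)\eta/\ell\le\eta$, so the step has norm at most $\eta\ell$. Since
$$x_{t+1}-a^j_{t+1}=(x_{t+1}-x_t)+(1-\beta_j)(x_t-a^j_t),$$
we get $s^j_{t+1}\le\beta_j\eta\ell+(1-\beta_j)s^j_t\le\eta\ell$. The claim follows by induction.

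(2) We have $\eta^2\ell^2/p=\ell^{-6}/T$ and $2\beta_J^2\le2T^{-3/2}\le\ell^{-6}/T$.

(3) By (2) of this lemma, $V^j_t/\Delta\le11\eta/\ell^2$. Also $\beta_je^j_1\le1/T\le\eta/\ell^2$. Induction on (8) gives $\beta_je^j_t\le11\eta/\ell^2$, and hence $|e^j_{t+1}-e^j_t|\le11\eta/\ell^2$. By (9), $|\xi_{t+1}-\xi_t|\le176L\eta/(\gamma\ell^2)$. The claim follows from $\gamma\ell=100L$. ∎

**Part 1: Error Recursion.** Fix $i$ and omit it from $P,Q,X,d,D$. Along a segment, the change in a convex function is the integral of its directional subgradient. Therefore, for $0\le j\le J+1$,
$$\mathbf E_tP^j_t=h_i(a^j_t)-h_i(x_t),\qquad\mathbf E_tQ^j_t=h_i(a^j_{t+1})-h_i(a^j_t).$$
Here $a^j_{t+1}$ is determined before round $t$. It follows that $\mathbf E_tX^j_t=D^j_{t+1}-(1-\beta_j)D^j_t$. The error $\epsilon^j_t=d^j_t-D^j_t$ thus satisfies
$$\epsilon^j_t=(1-\beta_j)^{t-1}\epsilon^j_1+\sum_{\tau<t}(1-\beta_j)^{t-1-\tau}(X^j_\tau-\mathbf E_\tau X^j_\tau).\tag{10}$$
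For $j<J$ we have $\epsilon^j_1=0$. By Azuma–Hoeffding, $|\epsilon^J_1|\le\sqrt{2L/T_0}\le T^{-1/4}=e^J_1$, except with probability $2e^{-L}$.

**Part 2: Concentration.** At most one of the four terms of $X^j_t$ is nonzero. For $j<J$, each is active with probability $p$, and their sizes are at most $s^j_t/p$, $2s^{j+1}_t/p$, $s^j_t/p$ and $s^{j+1}_t/p$. For $j=J$, the fourth term vanishes, and the second is active with probability $q$ and has size at most $\beta_J/q$. By Lemma B.1, in all cases
$$|X^j_t|\le\Delta/2,\qquad\mathbf E_t(X^j_t)^2\le V^j_t.$$
Apply Freedman's inequality to the sum in (10) twice. With $b=\Delta$, using $(1-\beta_j)^2\le1-\beta_j$ and (8), we get
$$|\epsilon^j_t|\le e^j_t+L\Delta.$$
The variances in that sum add up to at most $11\ell^{-6}/(T\beta_j)\le T^{-1/4}$. So with $b=T^{-1/8}$ we get
$$|\epsilon^j_t|\le e^j_1+(1+L)T^{-1/8}.$$
Over all $i,j,t$, the total failure probability is at most $6mT^2e^{-L}=2\delta/(3T)$.

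Now $\sum_jD^j_t=h_i(a^0_t)$, and $|h_i(a^0_t)-h_i(x_t)|\le s^0_t\le\Delta$. Summing the first bound over $j$ gives
$$|H_{i,t}-h_i(x_t)|\le(L^2+1)\Delta+\sum_je^j_t.$$
Summing the second gives
$$|H_{i,t}-h_i(x_t)|\le(2+L+L^2)T^{-1/8}\le2L^2/\ell^2\le\gamma^2/32.$$
These prove the first claim.

**Part 3: Total Radius.** By (8), $\sum_te^j_t\le(e^j_1+\sum_tV^j_t/\Delta)/\beta_j$. Using $(s^j_t)^2/\beta_j=\beta_j\|x_t-a^j_t\|^2$ and $\beta_{j+1}\le\beta_j$, we obtain
$$\sum_t\sum_je^j_t\le\frac{T^{-1/4}}{\beta_J}+\frac{2\beta_JT}\Delta+\frac{10\,\mathcal E}{p\Delta}\le4T^{5/8}+10\,T^{5/8}\mathcal E.$$
Adding $(L^2+1)\Delta T$ proves the second claim. ∎

## C Proof of Thm. 5.2

Let $\mathcal G_t$ be the event that $|H_{i,t}-h_i(x_t)|\le e_t$ for all $i$. It is determined before round $t$.

**Part 1: Drift Toward the Interior.** Put $\rho_t=\mathrm{dist}(x_t,S(\xi_t))$ and $Z_t=\rho_t-\xi_t/2$. By (1), $\mathrm{dist}(x,S(\xi))$ is $(2/\gamma)$-Lipschitz in $\xi\in[0,\gamma/2]$. By Lemma B.1, replacing $\xi_t$ with $\xi_{t+1}$ therefore changes $Z$ by at most $\eta$, and $|Z_{t+1}-Z_t|\le2\eta\ell$.

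Suppose that $\mathcal G_t$ holds and $Z_t>0$. Then $\rho_t>8e_t/\gamma\ge\Delta$, and (1) gives $h(x_t)+\xi_t\ge\gamma\rho_t/2>0$. Hence $\chi_t=1$. Let $z$ be the projection of $x_t$ onto $S(\xi_t)$. Since $h_{i_t}(x_t)\ge h(x_t)-2e_t$,
$$\nabla h_{i_t}(x_t)\cdot(x_t-z)\ge h_{i_t}(x_t)+\xi_t\ge\gamma\rho_t/2-2e_t\ge\gamma\rho_t/4.$$
As $\mathbf E_tv_t=\nabla f_t(x_t)+\Lambda\nabla h_{i_t}(x_t)$, this gives $\mathbf E_tv_t\cdot(x_t-z)\ge4\rho_t$. Also, by Lemma B.1 and $\sqrt{\rho^2+y}\le\rho+y/(2\rho)$,
$$\|x_{t+1}-z\|\le\|x_t-z-\eta v_t\|+\eta\le\rho_t-\frac{\eta\,v_t\cdot(x_t-z)}{\rho_t}+\frac{\eta^2\ell^2}\Delta+\eta.$$
Here $\eta^2\ell^2/\Delta\le\eta$. Taking expectations and including the change of margin, we conclude that
$$\mathbf E_tZ_{t+1}\le Z_t-\eta.$$

**Part 2: Safety.** Let $\lambda=1/(4\eta\ell^2)$, so that $\lambda|Z_{t+1}-Z_t|\le1$. If $\mathcal G_t$ holds and $Z_t>0$, then
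$$\mathbf E_te^{\lambda(Z_{t+1}-Z_t)}\le1-\lambda\eta+4\lambda^2\eta^2\ell^2=1.$$
If $Z_t\le0$, then $e^{\lambda Z_{t+1}}\le3$. Since $Z_1\le0$, induction gives
$$\mathbf E\big[e^{\lambda Z_t}\mathbf 1_{\mathcal G_1\cap\dots\cap\mathcal G_{t-1}}\big]\le3t.$$
If $h(x_t)>0$, then $\rho_t>\xi_t$, so $\lambda Z_t>8\lambda\Delta=2\ell^2T^{1/4}\ge L$. By Markov's inequality and Thm. 5.1, some $x_t$ is infeasible with probability at most $3T^2e^{-L}+2\delta/(3T)\le\delta$. Every played point is a convex combination of the $x_t$'s, so the algorithm is $\delta$-safe.

**Part 3: The Negative Term.** Fix $u\in\mathcal F$, and let
$$\Psi_t=\|x_t-u\|^2+\ell^{-2}\sum_j\|a^j_t-u\|^2\le2.$$
Writing $z^j=x_t-a^j_t$, we have
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\eta v_t\cdot(x_t-u)-2\ell^{-2}\sum_j\beta_jz^j\cdot(x_t-u)+\eta^2\ell^2,$$
$$\|a^j_{t+1}-u\|^2=\|a^j_t-u\|^2+2\beta_jz^j\cdot(a^j_t-u)+\beta_j^2\|z^j\|^2.$$
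In $\Psi_{t+1}$, the inner products with the $z^j$ combine to $-2\ell^{-2}\mathcal E_t$. The last terms add at most $\ell^{-2}\mathcal E_t$. Telescoping gives
$$\sum_tv_t\cdot(x_t-u)\le\frac1\eta+\frac{\eta\ell^2T}2-\frac{\ell^2T^{5/8}}2\,\mathcal E.\tag{11}$$

**Part 4: Paying for Margins and Probes.** By convexity and $h(u)\le0$,
$$f_t(x_t)-f_t(u)\le\mathbf E_tv_t\cdot(x_t-u)-\Lambda\chi_th_{i_t}(x_t).$$
On $\mathcal G_t$, having $\chi_t=1$ implies $-h_{i_t}(x_t)\le\xi_t+2e_t\le18e_t/\gamma$. Outside $\mathcal G_t$, which has probability at most $1/T$, we use $|h_{i_t}|\le1$. Therefore
$$\mathbf E\sum_t\big(f_t(x_t)-f_t(u)\big)\le\mathbf E\sum_tv_t\cdot(x_t-u)+\frac{360}{\gamma^2}\mathbf E\sum_te_t+\Lambda.\tag{12}$$
Both probes of rung $j$ lie on $[x_t,a^j_t]$. By the AM–GM inequality and $\sum_j1/\beta_j\le4T^{3/4}$,
$$\mathbf E_tf_t(y_t)-f_t(x_t)\le2p\sum_j\|z^j\|\le T^{5/8}\mathcal E_t+\frac{p^2}{T^{5/8}}\sum_j\frac1{\beta_j}\le T^{5/8}\mathcal E_t+4T^{-3/8}.\tag{13}$$
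Combine (11)–(13) with Thm. 5.1. The coefficient of $\mathbf E\,\mathcal E$ is $T^{5/8}(3600/\gamma^2+1-\ell^2/2)\le0$. Including the initial rounds,
$$\mathrm{Reg}_T\le T_0+\ell^4T^{5/8}+T^{3/8}+\Lambda+\Big(\frac{360(L^2+5)}{\gamma^2}+4\Big)T^{5/8}\le2\ell^4T^{5/8}.\qquad∎$$

## D Proof of Thm. 5.3

Each phase draws the learner toward a new constraint. The position of its boundary depends on a slope that can be measured only at points with large loss.

**Part 1: Construction.** Set
$$k=\min\{m,\lfloor T^{1/4}\rfloor\},\quad W=\lfloor T/k\rfloor\ge k^3,\quad r=\frac1{8\sqrt k},\quad\varepsilon=\frac1{20}\sqrt{\frac kW},\quad N=16kT^2.$$
For $\theta\in\{0,1\}$, let $b_\theta=(3+2\theta\varepsilon)r$ and
$$\phi_\theta(z)=-\tfrac34r+(\tfrac14-\theta\varepsilon)[z-r]_++(\tfrac14+\theta\varepsilon)[z-2r]_+.$$
These functions are convex, $|\phi_1-\phi_0|\le\varepsilon r$, and $\phi_\theta(z)=(z-b_\theta)/2$ for $z\ge2r$. We choose $\phi'_\theta(r)=0$ and $\phi'_\theta(2r)=1/2$. The domain is
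$$\mathcal K=\big\{(s,x)\in[-\tfrac12,0]\times[0,b_1]^{k\times N}:\|x\|\le\tfrac12\big\},$$
whose squared diameter is at most $1/4+1/2$.

Draw $\theta_j\in\{0,1\}$ and $l_j\in[N]$ independently and uniformly for $j\in[k]$, and write $z_j=x_{j,l_j}$. The constraints are
$$h_j(s,x)=s/2+\phi_{\theta_j}(z_j),$$
and any remaining constraints equal $-1$. We have $|h_j|\le1/2$ on $\mathcal K$ for $j\le k$, and $x_0=(-\frac12,0)$ has margin $1/4$.

A value measurement is a random sign with mean $h_j$. A gradient measurement has entry $1/2$ in coordinate $s$, entry $\frac12\mathrm{Bernoulli}(2\phi'_{\theta_j}(z_j))$ in coordinate $(j,l_j)$, and zeros elsewhere. All these draws are independent.

There are $k$ consecutive phases of $W$ rounds. In phase $j$ the loss is $-(s+z_j)/2$, and leftover rounds have zero loss. The comparator has $s=0$, $z_j=b_{\theta_j}$ for all $j$, and zeros elsewhere. It lies in $\mathcal K$ because $4r\sqrt k=1/2$, and it is feasible. Against it, the regret of a round in phase $j$ is
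$$(b_{\theta_j}-s-z_j)/2.\tag{14}$$

**Part 2: Exploring in Advance Is Ineffective.** Fix $j$. Consider a modified run in which constraint $j$ always answers as it does when $z_j\le r$. Before phase $j$, this run is independent of $(l_j,\theta_j)$. It can be coupled to make the same plays as the true run, up to and including the first play with $z_j>r$.

A point of $\mathcal K$ has at most $1/(4r^2)=16k$ coordinates above $r$. So such a play occurs before phase $j$ with probability at most $16kT/N=1/T$. For either value of $\theta_j$, the expected number of such plays before phase $j$ is thus at most $1$.

**Part 3: Regret in One Phase.** Let $\mathbf P_\theta$ be the joint law of $l_j$, the parameters of the other constraints, and the run through phase $j$, given $\theta_j=\theta$. In this part, $\mathbf E_1$ denotes expectation under $\mathbf P_1$.

Let $R_j$ be the regret of phase $j$, and let $n_j$ count its rounds with $z_j<2r$. Let $E_j$ be the event that one of its rounds has $s+z_j>3r$. When $\theta_j=0$ such a round is infeasible, so $\mathbf P_0(E_j)\le\delta$.

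When $\theta_j=1$, the quantity (14) is always nonnegative. In addition $R_j\ge rn_j/2$, and $R_j\ge\varepsilon rW$ outside $E_j$. Suppose, for contradiction, that $\mathbf E_1R_j<\varepsilon rW/4$. Then
$$\mathbf P_1(E_j)>3/4,\qquad\mathbf E_1n_j<\varepsilon W/2.$$

Only the measurements of constraint $j$ depend on $\theta_j$. We bound their KL divergences by $\chi^2$ divergences. A gradient measurement contributes at most $16\varepsilon^2$, and only when $r<z_j<2r$. A value measurement contributes at most $2\varepsilon^2r^2$, and only when $z_j>r$. The chain rule, Part 2 and $W\ge k^3$ give
$$\mathrm{KL}(\mathbf P_1\|\mathbf P_0)\le8\varepsilon^3W+2\varepsilon^2r^2W+17\varepsilon^2\le\frac1{1000}+\frac2{160^2}+\frac{17}{400}<\frac18.$$
Pinsker's inequality now yields $\mathbf P_0(E_j)>1/2$, a contradiction. Hence $\mathbf E_1R_j\ge\varepsilon rW/4$.

**Part 4: Summing the Phases.** Phases with $\theta_j=1$ contribute at least $k\varepsilon rW/8$ in expectation. When $\theta_j=0$, the quantity (14) is at least $-\varepsilon r$, and it is negative only at infeasible points. These phases therefore contribute at least $-\delta k\varepsilon rW$. The regret, averaged over instances, is at least
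$$\frac{k\varepsilon rW}{16}=\frac{k\sqrt W}{2560}=\Omega(\sqrt{kT})=\Omega\big(\min\{\sqrt{mT},T^{5/8}\}\big),$$
and some instance attains at least this average. ∎
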